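# A SHORT PROOF OF CONVERGENCE OF ORTHOGONAL SERIES ALGORITHMS IDENTIFYING HAMMERSTEIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Greblicki and Śliwiński on pointwise convergence of orthogonal series algorithms in stable Hammerstein systems with i.i.d. input and finite-variance inner signal and noise. The kernel of the algorithm is centred, which makes the summands uncorrelated. The printed theorem needs two corrections, both shown to be unavoidable: the noise must obey the weak law of large numbers, and the number of terms must be restricted for the borderline exponent $\delta=-1/2$. All other cases are proved under the original conditions.

**Key Words.** Hammerstein system, non-parametric identification, orthogonal series, correlated noise.

## 1. INTRODUCTION

This work concerns recovering the characteristic of a memoryless element whose output is observed through linear dynamics and in noise. Orthogonal series algorithms for this problem were studied by Greblicki [3] and Pawlak [7]. Greblicki and Śliwiński [5, Theorem 1] brought them under a single convergence theorem, which is the result we prove.

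The difficulty is that the outputs are dependent. In [5], the variance of the algorithm is expanded into a double sum of covariances. These are bounded with a matrix identity for the state vector, stated there without proof, and then summed over all lags. The monograph of Greblicki and Pawlak [4] also works with such covariances.

We subtract a constant from the kernel, after which all the covariances are zero. What is left over is a multiple of the sample mean of the output, and its noise-free part is handled by the triangle inequality. The matrix identity and the double sum disappear. The argument also shows exactly which stationary noises are admissible.

Centring has a history in regression with long-memory errors. Efromovich [2] and Yang [10] found that, for a random design, the dependence of errors affects the estimation of the mean level only. Kulik and Raimondo [6, formula (1.4)] display the underlying cancellation for a centred function of the design, and theirs is the closest earlier argument known to us. In that formula the error process is independent of the whole design, whereas here the disturbance is built from past inputs. Our observation is that the cancellation survives, and that it holds for the entire output at once. It is an elementary relative of the martingale decomposition used by Wu and Mielniczuk [9] and in [6]. No result of these papers is used below.

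## 2. THE IDENTIFIED SYSTEM

The input $\{U_n;\ n=\cdots,-1,0,1,\cdots\}$ is white, i.e. independent and identically distributed, and has a density $f$ on an interval $\Delta$, bounded or not. The system is

$$W_n=m(U_n),\qquad X_{n+1}=AX_n+bW_n,\qquad V_n=c^TX_n,\qquad Y_n=V_n+Z_n.$$

The characteristic $m$ is square integrable in the sense used in the proof in [5], namely $\mathrm EW_0^2<\infty$. The matrix $A$ is stable and the state is stationary. Thus, with $k_l=c^TA^{l-1}b$,

$$V_n=\sum_{l=1}^\infty k_lW_{n-l},\qquad \kappa=\sum_{l=1}^\infty|k_l|<\infty. \tag{1}$$

The noise $\{Z_n\}$ is stationary, is independent of the input, and has zero mean and finite variance.

Put $\mu(u)=\alpha m(u)+\beta$, where $\alpha=k_1=c^Tb$ and $\beta=\mathrm EW_0\sum_{l\ge2}k_l=c^TA\,\mathrm EX_0$. By (1),

$$Y_{i+1}=\mu(U_i)+\xi_i,\qquad \xi_i=\sum_{l=2}^\infty k_l(W_{i+1-l}-\mathrm EW_0)+Z_{i+1}. \tag{2}$$

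The variable $\xi_i$ has zero mean and finite variance, and depends only on the noise and on $U_{i-1},U_{i-2},\cdots$.

We say that the noise obeys the weak law of large numbers if

$$\bar Z_n=\frac1{n+1}\sum_{i=0}^nZ_{i+1}\to0\quad\text{in probability}. \tag{3}$$

Since $\mathrm E\bar Z_n^2\le\frac2{n+1}\sum_{l=0}^n|\mathrm EZ_0Z_l|$, this holds for white noise and whenever the noise covariances tend to zero. No such condition is stated in [5], but the proof there omits the noise covariances and so treats the noise as white. We shall see that (3) is necessary and sufficient.

## 3. BASIC ALGORITHM

Let $\varphi_0,\varphi_1,\cdots$ be a complete orthonormal system of bounded real functions on $\Delta$ (for complex ones see Remark 1), and let $g=\mu f$. By (2), the coefficients of $g$ and $f$ are

$$a_k=\int_\Delta g\varphi_k=\mathrm E\{Y_{i+1}\varphi_k(U_i)\},\qquad b_k=\int_\Delta f\varphi_k=\mathrm E\varphi_k(U_i).$$

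Fix $u\in\Delta$ and positive integers $q(n)$, and define

$$K_n(v)=\sum_{k=0}^{q(n)}\varphi_k(v)\varphi_k(u),\qquad M_n=\sup_{v\in\Delta}|K_n(v)|.$$

Replacing $a_k$ and $b_k$ by sample means in the truncated expansions of $g$ and $f$ gives

$$\hat g(u)=\frac1{n+1}\sum_{i=0}^nY_{i+1}K_n(U_i),\qquad \hat f(u)=\frac1{n+1}\sum_{i=0}^nK_n(U_i).$$

The algorithm is $\hat\mu(u)=\hat g(u)/\hat f(u)$, with the value $0$ if the denominator vanishes. In [5] both sums are divided by $n$, which gives the same ratio.

The means of the numerator and the denominator are the partial expansions

$$g_n=\mathrm E\hat g(u)=\sum_{k=0}^{q(n)}a_k\varphi_k(u),\qquad f_n=\mathrm E\hat f(u)=\mathrm EK_n(U_0)=\sum_{k=0}^{q(n)}b_k\varphi_k(u).$$

Hence $g_n\to g(u)$ and $f_n\to f(u)$, provided that $q(n)\to\infty$ and

$$\sum_{k=0}^\infty a_k\varphi_k(u)=g(u),\qquad \sum_{k=0}^\infty b_k\varphi_k(u)=f(u). \tag{4}$$

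## 4. CONVERGENCE OF THE BASIC ALGORITHM

We centre the kernel by setting

$$h=K_n-f_n,\qquad T_i=Y_{i+1}h(U_i).$$

Then $\mathrm Eh(U_i)=0$, $|f_n|\le M_n$ and $|h|\le2M_n$.

Let $i<j$. The pair $(T_i,\xi_j)$ depends only on the noise and on inputs preceding $U_j$, and is therefore independent of $U_j$. By (2),

$$\mathrm E\{T_iT_j\}=\mathrm ET_i\,\mathrm E\{\mu(U_j)h(U_j)\}+\mathrm E\{T_i\xi_j\}\,\mathrm Eh(U_j)=\mathrm ET_i\,\mathrm ET_j.$$

This proves

**Lemma 1** *The variables $T_0,\cdots,T_n$ are uncorrelated.*

Let $\bar T_n$ and $\bar V_n$ be the averages of $T_i$ and of $V_{i+1}$ over $i=0,\cdots,n$. As $K_n=h+f_n$,

$$\hat g(u)-f_n\bar Z_n=\bar T_n+f_n\bar V_n. \tag{5}$$

Write $\sigma$ for standard deviation. Lemma 1 gives

$$\sigma(\bar T_n)\le\frac{2M_n(\mathrm EY_1^2)^{1/2}}{\sqrt{n+1}},$$

while (1) and the triangle inequality give

$$\sigma(\bar V_n)\le\sum_{l=1}^\infty|k_l|\,\sigma\Big(\frac1{n+1}\sum_{i=0}^nW_{i+1-l}\Big)=\frac{\kappa\,\sigma(W_0)}{\sqrt{n+1}}.$$

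Inserting these bounds in (5), and noting that $\hat f(u)$ is an average of independent variables bounded by $M_n$, we obtain

**Lemma 2** *With $\gamma=2(\mathrm EY_1^2)^{1/2}+\kappa\,\sigma(W_0)$,*

$$\sigma\big(\hat g(u)-f_n\bar Z_n\big)\le\frac{\gamma M_n}{\sqrt{n+1}},\qquad \sigma\big(\hat f(u)\big)\le\frac{M_n}{\sqrt{n+1}}.$$

This leads to the main result, in which cases (a) and (b) are those of [5].

**Theorem 1** *In the system of Section 2, let $q(n)\to\infty$, and let $u\in\Delta$ satisfy (4) and $f(u)>0$. Suppose that $M_n^2/n\to0$, which is true in each of the following cases:*

*(a) $\sup_\Delta|\varphi_k|\le C2^{k/2}$ for all $k$, and $2^{2q(n)+2}/n\to0$;*

*(b) $\sup_\Delta|\varphi_k|\le C(k+1)^\delta$ for all $k$, with $\delta\ne-1/2$, and $q^{4\delta+2}(n)/n\to0$;*

*(c) $\sup_\Delta|\varphi_k|\le C(k+1)^{-1/2}$ for all $k$, and $(\log q(n))^2/n\to0$.*

*Then*

$$\hat\mu(u)-\bar Z_n\to\alpha m(u)+\beta\quad\text{in probability}. \tag{6}$$

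*In particular, $\hat\mu(u)\to\alpha m(u)+\beta$ in probability if and only if the noise satisfies (3).*

**Proof.** We have $M_n\le\sum_{k\le q(n)}\sup_\Delta|\varphi_k|^2$. This sum is $O(2^{q(n)})$ in case (a) and $O(\log q(n))$ in case (c). In case (b) it is $O(q^{2\delta+1}(n))$ for $\delta>-1/2$ and $O(1)$ for $\delta<-1/2$. So $M_n^2/n\to0$ in all three cases.

The two variables in Lemma 2 have means $g_n$ and $f_n$. By Chebyshev's inequality they converge in probability to $g(u)$ and $f(u)>0$, respectively. Moreover,

$$\mathrm E\big|(f_n-\hat f(u))\bar Z_n\big|\le\sigma(\hat f(u))\,\sigma(Z_0)\to0.$$

With probability tending to one, $\hat f(u)\neq0$ and

$$\hat\mu(u)-\bar Z_n=\frac{\big(\hat g(u)-f_n\bar Z_n\big)+\big(f_n-\hat f(u)\big)\bar Z_n}{\hat f(u)}.$$

The right side converges in probability to $g(u)/f(u)=\mu(u)$. ■

**Remark 1** The proof of (6) applies to any real kernels $K_n$ with $M_n^2/n\to0$, $g_n\to g(u)$ and $f_n\to f(u)>0$. It therefore covers expansions summed in groups, such as wavelet levels. For a complex system, take $K_n(v)=\sum_k\overline{\varphi_k(v)}\varphi_k(u)$ and apply Lemma 2 to its real and imaginary parts.

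**Remark 2** We write $(k+1)^\delta$ for the $k^\delta$ of [5] only to give the bound a meaning at $k=0$. Theorem 1 then departs from the printed statement in two places, and in both that statement is false. First, it fails for every noise violating (3). For example, if all $Z_n$ equal one symmetric random sign $\zeta$, then (6) gives $\hat\mu(u)\to\mu(u)+\zeta$. Second, for $\delta=-1/2$ the condition $q^{4\delta+2}(n)/n\to0$ puts no restriction on $q(n)$, and Appendix B shows that some restriction is needed. None of the particular series in [5] has this exponent.

## 5. PARTICULAR ALGORITHMS

Theorem 1, Remark 1 and the bounds on $M_n$ in Appendix A yield

**Corollary 1** *In the system of Section 2, let (3) hold and let $q(n)\to\infty$. For each series below, under the listed condition, $\hat\mu(u)\to\mu(u)$ in probability at every listed point at which $f(u)>0$ and the expansions of $f$ and $g$ converge to $f(u)$ and $g(u)$.*

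| Series | Points | Condition |
|---|---|---|
| trigonometric | $-\pi<u<\pi$ | $q^2(n)/n\to0$ |
| Legendre | $-1<u<1$ | $q^2(n)/n\to0$ |
| Laguerre | $u>0$ | $q^2(n)/n\to0$ |
| Hermite | all real $u$ | $q^{5/3}(n)/n\to0$ |
| Daubechies wavelet | all real $u$ | $2^{2q(n)}/n\to0$ |

These are the growth conditions of [5], except that $q^6(n)/n\to0$ is required there for the Laguerre series.

## CONCLUSIONS

After the kernel is centred, the numerator of the algorithm is an average of uncorrelated variables plus a multiple of the mean output. Convergence then follows from elementary second-moment inequalities. The only property of the dynamics used is (1). Under the conditions of Theorem 1, correlation of the noise affects the limit only through the sample mean of the noise.

## APPENDIX

Neither part of the Appendix is needed for the proof of Theorem 1.

### A ORTHOGONAL FUNCTIONS

Here $q=q(n)$ and $u$ is fixed. The facts quoted on orthogonal polynomials can be found in Szegő [8].

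**Trigonometric series.** The kernel is $K_n(v)=(2\pi)^{-1}\sum_{|k|\le q}\cos k(u-v)$, so $M_n\le(2q+1)/2\pi$.

**Legendre series.** Here $\varphi_k=\sqrt{k+1/2}\,P_k$ and $\max_{[-1,1]}|P_k|=1$. The uniform exponent is thus $\delta=1/2$, and not $0$ as stated in [5]. Nevertheless $M_n=O(q)$ for $|u|<1$. To see this, put $\eta=(1-|u|)/2$. By Bernstein's inequality

$$(1-v^2)^{1/4}|P_k(v)|\le\sqrt{2/(\pi k)},\qquad k\ge1,$$

the $\varphi_k(v)$ are uniformly bounded for $|v-u|\le\eta$, so $K_n(v)=O(q)$ uniformly there. For $|v-u|>\eta$, the Christoffel–Darboux formula

$$K_n(v)=\frac{q+1}2\cdot\frac{P_{q+1}(v)P_q(u)-P_q(v)P_{q+1}(u)}{v-u}$$

gives $|K_n(v)|\le(q+1)/\eta$.

**Laguerre series.** The functions $\varphi_k(v)=e^{-v/2}L_k(v)$ satisfy $|\varphi_k|\le1$ on $[0,\infty)$, so $M_n\le q+1$.

**Hermite series.** The functions $\varphi_k(v)=(2^kk!\sqrt\pi)^{-1/2}e^{-v^2/2}H_k(v)$ satisfy $|\varphi_k|\le C(k+1)^{-1/12}$ on the real line, so $M_n=O(q^{5/6})$.

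**Daubechies wavelet series.** With father wavelet $D$ and mother wavelet $\psi$,

$$K_n(v)=\sum_lD(u-l)D(v-l)+\sum_{k=0}^q2^k\sum_l\psi(2^ku-l)\psi(2^kv-l).$$

Both wavelets are bounded and compactly supported. Each sum over $l$ therefore has a bounded number of non-zero terms, and $M_n=O(2^q)$.

### B THE BORDERLINE EXPONENT

We construct a complete orthonormal system with $\delta=-1/2$ for which the algorithm fails even without noise.

Let $w_0=1,w_1,\cdots$ be the Walsh functions on $[0,1)$, extended by zero. They form an orthonormal basis of $L^2[0,1)$ and are bounded by $1$. The first $2^n$ of them span the functions constant on dyadic intervals of length $2^{-n}$. The translates $w_l(\cdot-j)$, $j,l\ge0$, form an orthonormal basis on $\Delta=[0,\infty)$.

Divide this basis into blocks $r=0,1,\cdots$, where block $r$ takes the first unused function on each of the intervals $[j,j+1)$, $0\le j<2^r$. Every function is used exactly once. Transform block $r$ by an orthogonal matrix with entries $\pm2^{-r/2}$ (the normalized Sylvester–Hadamard matrix), and call the resulting functions $\varphi_k$, $2^r\le k+1<2^{r+1}$. The new system is complete and orthonormal. Since the original members of a block live on disjoint intervals,

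$$\sup_\Delta|\varphi_k|\le2^{-r/2}\le\sqrt2\,(k+1)^{-1/2}.$$

Take $q(n)=2^{2^n}-2$, so that exactly the first $2^n$ blocks are used. An orthogonal transformation within a block does not change the kernel. Hence, for $u,v\in[0,1)$,

$$K_n(v)=\sum_{l<2^n}w_l(u)w_l(v),$$

which vanishes unless $v$ lies in the dyadic interval of length $2^{-n}$ containing $u$.

Now let $A=0$, $b=c=1$, $Z_n=0$, and let both $f$ and $m$ be the indicator of $[0,1)$. Then $f=g=\varphi_0$, so (4) holds and $f(u)=\mu(u)=1$ for $u\in[0,1)$. Also $q(n)\to\infty$ and $q^{4\delta+2}(n)/n=1/n\to0$. Yet $\hat g(u)=\hat f(u)=0$ with probability at least $1-(n+1)2^{-n}$, so $\hat\mu(u)$ does not converge to $\mu(u)$. Assigning another fixed value to $0/0$ does not help, since $m$ can be rescaled.
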